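\documentclass[11pt]{article}

\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cJ}{\mathcal{J}}

\title{\bf A Short Proof of the Leader's Feedback Law for a Filtered Stackelberg Problem with Poisson Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract:}\quad Lin and Shi recently studied a partially observed linear Stackelberg game with jumps and mean-variance criteria. Their main theorem gives, in feedback form, the unique optimal control of the leader's auxiliary problem, which is a linear-quadratic problem for a filtered forward-backward equation. We prove this theorem by direct integration. After a linear change of variables, the noise-free optimality system has four evident first integrals, and these solve the indefinite Riccati equation in closed form. Replacing two constants of integration by martingales gives the control, and one exchange of integrals shows that it is optimal. No maximum principle, Riccati existence theory or martingale representation is used. As in the original argument, the martingale driving the filter and the follower's multiplier are given data, and the control weights have integrable inverses. The driving martingale may be any square-integrable one. We restore a jump term missing from the backward equation and correct one index in the statement.

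\vspace{2mm}

\noindent{\bf Keywords:}\quad Stackelberg game, forward-backward equation, Poisson jumps, Riccati equation, first integrals

\section{Introduction}

In a Stackelberg game, a leader commits to a strategy and a follower then replies optimally. For linear dynamics and quadratic costs, the reply is governed by a backward equation, which becomes part of the leader's state. Yong \cite{Yong02} developed this approach for stochastic systems. The leader controls a {\it forward-backward stochastic differential equation} (FBSDE), and the optimal control has a feedback form provided that a Riccati equation of twice the state dimension is solvable. Solvability of such equations under additional assumptions is studied in \cite{BCS15,Yong02} and, for deterministic games, in \cite{FJL01}.

For partially observed games, Li, Hu, Shi and Zheng \cite{LHSZ24} combined the orthogonal decomposition of Sun and Xiong \cite{SX23} with the decoupling method of Hu, Ji and Xue \cite{HJX23}. Lin and Shi \cite{LS26} took up this programme for Poisson jumps and mean-variance criteria. After filtering and the embedding of Zhou and Li \cite{ZL00}, they arrive at an auxiliary problem $A_L(\theta_2,\lambda_2)$ for the leader. Their main result, \cite[Theorem 4.1]{LS26}, states that this problem has a unique optimal control and expresses it through a Riccati equation. The proof imports the stochastic maximum principle for FBSDEs with jumps \cite{OS09,SW10} and Wonham's existence theorem for Riccati equations \cite{Wonham68}. The sign conditions of the latter fail here (Remark \ref{rem explicit}), so that step needs another argument in any case.

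We give an elementary proof of the theorem which uses none of the lemmas of \cite{LS26}. It has three parts.

(1) The noise-free optimality system is integrated by inspection. This proves global solvability of the Riccati equation and gives its solution explicitly.

(2) The constants of integration are replaced by two explicit martingales $p$ and $q$. This solves the closed-loop equation, and the control is a deterministic matrix times $q$. Brownian and Poisson noise are treated together.

(3) Optimality and uniqueness follow from the tower property and Fubini's theorem. The argument allows the filtration to depend on the control. It also solves the filtered mean-variance problem, without an embedding theorem.

The theorem concerns the filtered problem, with its driving martingale and the follower's multiplier held fixed. We make no claim about the reduction of the original game to that problem. Remark \ref{rem dictionary} compares our formulation with that of \cite{LS26}.

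The ingredients are classical. Transition matrices and Gramians were used for games with terminal cost by Ho, Bryson and Baron \cite{HBB65}. Simaan and Cruz \cite{SC73} treated the leader's problem as a quadratic minimization in a Hilbert space, and (3) is an orthogonality argument of that kind. Recovering a Riccati solution from a family of solutions of a linear system is the idea of Radon's lemma \cite{Reid72}; see \cite{AB85,FJL01} for Stackelberg games. General martingale noise in partially observed control is considered by Georgiou and Lindquist \cite{GL13}. What we add is the parametrization \eqref{param}, which solves the Riccati equation and the stochastic system at the same time.

Section \ref{sec formulation} states the problem. Section \ref{sec follower} obtains the change of variables from the follower's Riccati equation. Section \ref{sec leader} proves the theorem, and Section \ref{sec conclusion} concludes.

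\section{Problem formulation}\label{sec formulation}

Fix $T>0$ and a complete probability space. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and usually omit the time variable. Solutions of ordinary differential equations are absolutely continuous and satisfy the equation almost everywhere. A control is a measurable $\R^l$-valued process, and uniqueness of controls is meant $dt\otimes d\mathbb{P}$-almost everywhere.

\begin{assumption}\label{ass}
{\bf (1)} For $i=1,2$, the functions $A$, $B_i$, $R_i$ are deterministic, measurable and bounded, with values in $\R^{d\times d}$, $\R^{d\times l}$, $\R^{l\times l}$. Each $R_i$ is symmetric and positive definite, with $R_i^{-1}$ integrable on $[0,T]$. The numbers $\theta_1,\theta_2>0$ and the vectors $x_0,\lambda_1,\lambda_2\in\R^d$ are given.

{\bf (2)} $M$ is a given c\`adl\`ag, square-integrable, $\R^d$-valued process with $M(0)=0$. Each control $u$ comes with a filtration $\cY^u$, satisfying the usual conditions, in which $M$ is a martingale.
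\end{assumption}

In \cite{LS26}, $\cY^u$ is the leader's observation filtration and
\begin{equation}\label{M}
dM=\Gamma\,d\check U^c+\int_{E_2}D_2(t,e)\tilde N_2(de,dt),\qquad \Gamma\coloneqq\Xi_1H_2^\top(K_2^{-1})^\top+C_2.
\end{equation}
Here $\check U^c$ is the innovation Brownian motion, $\tilde N_2$ is a compensated Poisson measure, $\Xi_1$ is the conditional covariance of the filtering error, and $C_2,D_2,H_2,K_2$ are coefficients of the model. The proof does not use this special form.

A control $u$ is admissible, written $u\in\mathcal{U}^L_{ad}$, if it is $\cY^u$-progressively measurable and $\E\int_0^T|u|\,dt<\infty$. Put $S_i\coloneqq B_iR_i^{-1}B_i^\top$ and $F\coloneqq A-S_1P$, where $P$ solves the follower's Riccati equation
\begin{equation}\label{P}
\dot P+PA+A^\top P-PS_1P=0,\qquad P(T)=\theta_1I.
\end{equation}
The leader's filtered state is the $\cY^u$-adapted solution $(X,\varphi)=(X^u,\varphi^u)$ of
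\begin{equation}\label{state}
\left\{
\begin{aligned}
dX&=(FX-S_1\varphi+B_2u)\,dt+dM,& X(0)&=x_0,\\
-d\varphi&=(F^\top\varphi+PB_2u)\,dt-dL,& \varphi(T)&=\lambda_1,
\end{aligned}
\right.
\end{equation}
where the $\cY^u$-martingale $L$, with $L(0)=0$, is part of the solution. The problem is
\begin{equation*}
\mathbf{A_L(\theta_2,\lambda_2):}\quad\text{minimize}\quad
\cJ(u)\coloneqq\E\bigg[\frac12\int_0^T\langle R_2u,u\rangle\,dt+\langle\lambda_2,X^u(T)\rangle+\frac{\theta_2}{2}|X^u(T)|^2\bigg]
\end{equation*}
over $u\in\mathcal{U}^L_{ad}$.

\begin{remark}\label{rem dictionary}
System \eqref{state} is \cite[(4.4)--(4.5)]{LS26}, where our $u,X,\varphi,\lambda_1$ are written $u_2,\check X^{u_2},\check\varphi^{u_2},\bar\lambda_1$. Integrability of $R_i^{-1}$ is tacit there, since $R_i^{-1}$ is a coefficient of the differential equations. Two further points need comment.

(a) Lin and Shi state that the filtering error does not depend on the control, and they apply the maximum principle with $\Xi_1$ and $\bar\lambda_1$ held fixed. Accordingly, $M$ and $\lambda_1$ are data here; see also Remark \ref{rem varying}. Their theorem has to be read as a statement about \eqref{state} itself, because the two conditions under which they derive this system from the game are incompatible. One is that the follower's observation does not involve the state ($H_1=0$). The other is that the follower's filtration contains the leader's. For $u_2=0$ and the follower's optimal reply, the first makes the follower's observation independent of the Brownian motion $W_2$, whereas the leader's observation has covariation $\int K_2\,dt\not\equiv0$ with $W_2$.

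(b) In their optimization, $dL=\check\phi\,d\check U^c$ with $\check\phi$ unknown \cite[Lemma 4.5]{LS26}. We allow any martingale $L$. A jump part cannot be left out: the relation between $\varphi$ and $X$ asserted in their theorem, which is \eqref{relations} below, forces $\varphi$ to jump by $\alpha_{1,3}D_2$ when $X$ jumps by $D_2$.
\end{remark}

The only rule of stochastic calculus that we need is $d(fZ)=\dot fZ\,dt+f\,dZ$ for a deterministic, absolutely continuous matrix function $f$. This rule defines $\int f\,dZ$ path by path, and the integral is a martingale in every filtration in which $Z$ is one.

\section{The follower's problem}\label{sec follower}

The follower enters \eqref{state} through $P$, which has a classical explicit form. Let $\Phi$ solve $\dot\Phi=-\Phi A$, $\Phi(T)=I$, and put
\begin{equation*}
\begin{gathered}
G_i(t)\coloneqq\int_t^T\Phi S_i\Phi^\top ds\geqslant0,\qquad Q\coloneqq(I+\theta_1G_1)^{-1},\qquad \Psi\coloneqq Q\Phi,\\
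b\coloneqq\Phi B_2,\qquad c\coloneqq\lambda_1/\theta_1.
\end{gathered}
\end{equation*}
Then $Q$ is symmetric, $\Psi$ is invertible, and $Q(T)=\Psi(T)=I$.

\begin{lemma}\label{lem follower}
Under Assumption \ref{ass}, equation \eqref{P} has a unique solution, and
\begin{equation}\label{identities}
\dot Q=\theta_1\Psi S_1\Psi^\top,\qquad P=\theta_1\Phi^\top\Psi=\theta_1\Psi^\top\Phi,\qquad \dot\Psi=-\Psi F.
\end{equation}
For each admissible $u$, system \eqref{state} has a unique solution. In the variables $x,w$ defined by $x=\Psi X$ and $\varphi=\theta_1\Psi^\top w$, it is
\begin{equation}\label{xw}
\begin{aligned}
w(t)&=c+\E\bigg[\int_t^Tbu\,ds\,\bigg|\,\cY^u_t\bigg],\\
x(t)&=\Psi(0)x_0+\int_0^t(Qbu-\dot Qw)\,ds+\int_0^t\Psi\,dM.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The first identity is $\dot Q=-\theta_1Q\dot G_1Q$. It shows that $\theta_1\Phi^\top Q\Phi$ solves \eqref{P}, and this is the only solution since the equation is locally Lipschitz in $P$. Next, $\dot\Psi=\dot Q\Phi-\Psi A=\Psi S_1P-\Psi A$. By \eqref{identities}, system \eqref{state} is equivalent to
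\begin{equation*}
dx=(Qbu-\dot Qw)\,dt+\Psi\,dM,\qquad dw=-bu\,dt+(\theta_1\Psi^\top)^{-1}dL,
\end{equation*}
with $x(0)=\Psi(0)x_0$ and $w(T)=c$. The second equation says exactly that $w+\int_0^\cdot bu\,ds$ is a martingale. This gives \eqref{xw}.
\end{proof}

\section{The leader's problem}\label{sec leader}

\subsection{First integrals and the Riccati equation}

We keep the names used in \cite{LS26} for the matrices
\begin{equation*}
\bA_1\coloneqq\begin{bmatrix}F&-S_2P\\0&F\end{bmatrix},\qquad
\bA_2\coloneqq\begin{bmatrix}-S_2&-S_1\\-S_1&0\end{bmatrix},\qquad
\bA_6\coloneqq\begin{bmatrix}0&0\\0&-PS_2P\end{bmatrix}.
\end{equation*}
The feedback law is expressed through the solution of
\begin{equation}\label{riccati}
\left\{
\begin{aligned}
-\dot\alpha_1&=\bA_1^\top\alpha_1+\alpha_1\bA_1+\alpha_1\bA_2\alpha_1+\bA_6,&\alpha_1(T)&=\begin{bmatrix}\theta_2I&0\\0&0\end{bmatrix},\\
-\dot\alpha_2&=(\alpha_1\bA_2+\bA_1^\top)\alpha_2,&\alpha_2(T)&=\begin{bmatrix}\lambda_2\\\lambda_1\end{bmatrix},
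\end{aligned}
\right.
\end{equation}
with blocks $\alpha_1=\begin{bsmallmatrix}\alpha_{1,1}&\alpha_{1,2}\\\alpha_{1,3}&\alpha_{1,4}\end{bsmallmatrix}$ and $\alpha_2=\begin{bsmallmatrix}\alpha_{2,1}\\\alpha_{2,2}\end{bsmallmatrix}$. To solve it, consider the linear system
\begin{equation}\label{H}
\dot\bX=\bA_1\bX+\bA_2\bY,\qquad-\dot\bY=\bA_6\bX+\bA_1^\top\bY,\qquad
\bX=\begin{bmatrix}X\\h\end{bmatrix},\quad\bY=\begin{bmatrix}m\\\varphi\end{bmatrix}.
\end{equation}
Written out, it consists of the two equations in \eqref{state} without their martingale terms, together with
\begin{equation*}
u=-R_2^{-1}B_2^\top(m+Ph),\qquad\dot h=Fh-S_1m,\qquad-\dot m=F^\top m.
\end{equation*}
We extend the change of variables of Lemma \ref{lem follower} to $(x,w,k,p)$ by
\begin{equation}\label{variables}
x=\Psi X,\qquad\varphi=\theta_1\Psi^\top w,\qquad k=\theta_1\Psi h,\qquad m=\Psi^\top p,
\end{equation}
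and put
\begin{equation*}
\Pi\coloneqq(\theta_2^{-1}I+QG_2Q)^{-1},\qquad g\coloneqq\theta_2^{-1}\lambda_2-(I-Q)c.
\end{equation*}
The inverse exists because $QG_2Q\geqslant0$.

\begin{lemma}\label{lem riccati}
Under Assumption \ref{ass}, define $(\bX,\bY)$ as a function of $t\in[0,T]$ and $p,q\in\R^d$ by \eqref{variables} and
\begin{equation}\label{param}
k=q-Qp,\qquad w=c-G_2q,\qquad x=\theta_2^{-1}(p-\lambda_2)+c-Qw.
\end{equation}
For fixed $p,q$, this function solves \eqref{H}, with $m(T)=\theta_2X(T)+\lambda_2$ and $\varphi(T)=\lambda_1$. Moreover, \eqref{riccati} has a unique solution on $[0,T]$, and $\bY=\alpha_1\bX+\alpha_2$ for all $t,p,q$.
\end{lemma}

\begin{proof}
In the variables \eqref{variables}, write $q=Qp+k$. By \eqref{identities}, $m+Ph=\Phi^\top q$, so the control in \eqref{H} is $u=-R_2^{-1}b^\top q$, and $bu=\dot G_2q$. Thus \eqref{H} becomes
\begin{equation*}
\dot p=0,\qquad\dot k=-\dot Qp,\qquad\dot w=-\dot G_2q,\qquad\dot x=Q\dot G_2q-\dot Qw.
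\end{equation*}
Read from left to right, these equations say that
\begin{equation*}
p,\qquad q,\qquad w+G_2q,\qquad x+Qw
\end{equation*}
are constant. Hence \eqref{param} is a solution. Its terminal values follow from $Q(T)=\Psi(T)=I$ and $G_2(T)=0$.

At each $t$, we can solve \eqref{param} for $(p,q)$ in terms of $(x,k)$:
\begin{equation}\label{inverse}
p=\Pi\,(x-QG_2k+g),\qquad q=Qp+k.
\end{equation}
So $(p,q)\mapsto\bX$ is an affine bijection of $\R^{2d}$, and $\bY=\alpha_1\bX+\alpha_2$ for some absolutely continuous functions $\alpha_1,\alpha_2$ of $t$. They have the terminal values required in \eqref{riccati}. Differentiating this relation for fixed $p,q$ gives
\begin{equation*}
-\bA_6\bX-\bA_1^\top(\alpha_1\bX+\alpha_2)=\dot\alpha_1\bX+\alpha_1\big[\bA_1\bX+\bA_2(\alpha_1\bX+\alpha_2)\big]+\dot\alpha_2.
\end{equation*}
Since $\bX(t)$ ranges over $\R^{2d}$, the linear and the constant terms agree separately. This is \eqref{riccati}. Uniqueness again follows from the local Lipschitz property.
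\end{proof}

\begin{remark}\label{rem explicit}
The gains can be read from \eqref{param} and \eqref{inverse}:
\begin{equation*}
\alpha_{1,1}=\Psi^\top\Pi\Psi,\qquad\alpha_{1,2}=\alpha_{1,3}^\top=-\theta_1\Psi^\top\Pi QG_2\Psi,\qquad\alpha_{2,1}=\Psi^\top\Pi g.
\end{equation*}
The classical existence theorem \cite{Wonham68} would require $\bA_2\leqslant0$ and $\bA_6\geqslant0$. Here $\bA_2$ is indefinite wherever $B_1\neq0$, and $\bA_6\leqslant0$.
\end{remark}

\subsection{The leader's optimal control}

The next statement is \cite[Theorem 4.1]{LS26} for a general $M$, with the identity \eqref{excess} added. The coefficient $\alpha_{1,4}$ in \eqref{relations} is misprinted there as $\alpha_{1,3}$.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, problem $A_L(\theta_2,\lambda_2)$ has exactly one optimal control, namely
\begin{equation}\label{feedback}
\bar u=-R_2^{-1}B_2^\top\big\{\alpha_{1,1}X^*+(\alpha_{1,2}+P)h^*+\alpha_{2,1}\big\},
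\end{equation}
where $\bX^*=\begin{bsmallmatrix}X^*\\h^*\end{bsmallmatrix}$ solves
\begin{equation}\label{closed}
d\bX^*=\big\{(\bA_1+\bA_2\alpha_1)\bX^*+\bA_2\alpha_2\big\}dt+\begin{bmatrix}dM\\0\end{bmatrix},\qquad\bX^*(0)=\begin{bmatrix}x_0\\0\end{bmatrix}.
\end{equation}
The optimal state is
\begin{equation}\label{relations}
\bar X=X^*,\qquad\bar\varphi=\alpha_{1,3}X^*+\alpha_{1,4}h^*+\alpha_{2,2},\qquad d\bar L=\alpha_{1,3}\,dM.
\end{equation}
The processes $h=h^*$ and $m=\alpha_{1,1}X^*+\alpha_{1,2}h^*+\alpha_{2,1}$ solve the adjoint equation
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
dh&=(Fh-S_1m)\,dt,&h(0)&=0,\\
-dm&=F^\top m\,dt-\alpha_{1,1}\,dM,&m(T)&=\theta_2\bar X(T)+\lambda_2.
\end{aligned}
\right.
\end{equation}
In particular, for $M$ as in \eqref{M}, the Brownian and Poisson integrands of $m$ are $n=\alpha_{1,1}\Gamma$ and $r=\alpha_{1,1}D_2$, and those of $\bar\varphi$ are $\alpha_{1,3}\Gamma$ and $\alpha_{1,3}D_2$. Finally, for every admissible $u$,
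\begin{equation}\label{excess}
\cJ(u)=\cJ(\bar u)+\frac12\E\int_0^T\langle R_2(u-\bar u),u-\bar u\rangle\,dt+\frac{\theta_2}{2}\E|X^u(T)-\bar X(T)|^2.
\end{equation}
\end{theorem}

\begin{proof}
{\it Step 1: variation of constants.} Put $p_0\coloneqq\Pi(0)\big(\Psi(0)x_0+g(0)\big)$ and
\begin{equation}\label{pq}
p(t)\coloneqq p_0+\int_0^t\Pi\Psi\,dM,\qquad q(t)\coloneqq Q(t)p(t)-\int_0^t\dot Qp\,ds.
\end{equation}
Then $dq=Q\,dp$, so $p$ and $q$ are square-integrable martingales in every filtration $\cY^u$. Insert them in \eqref{param}. By Lemma \ref{lem riccati}, the resulting processes satisfy $\bY=\alpha_1\bX+\alpha_2$ and the two terminal conditions. By \eqref{inverse}, $X(0)=x_0$ and $h(0)=0$.

The product rule shows that $(\bX,\bY)$ has the drift prescribed by \eqref{H}, plus terms in $dp$ and $dq$. For $k$ and $x$, these terms are respectively
\begin{equation*}
dq-Q\,dp=0\qquad\text{and}\qquad\theta_2^{-1}dp+QG_2\,dq=\Pi^{-1}dp=\Psi\,dM.
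\end{equation*}
So the martingale term of $\bX$ is $(dM,0)$, and that of $\bY$ is $(\alpha_{1,1}dM,\alpha_{1,3}dM)$. Hence $\bX$ is the unique solution of the linear equation \eqref{closed}, $(h,m)$ solves \eqref{adjoint}, and \eqref{relations} solves \eqref{state} for the control
\begin{equation}\label{ubar}
\bar u\coloneqq-R_2^{-1}B_2^\top(m+Ph)=-R_2^{-1}b^\top q.
\end{equation}
The first expression is \eqref{feedback}. The second shows that $\bar u$ is admissible and that $\E\int_0^T\langle R_2\bar u,\bar u\rangle dt<\infty$. Since $\theta_2\bar X(T)+\lambda_2=p(T)$, the cost $\cJ(\bar u)$ is finite.

{\it Step 2: optimality.} Let $u$ be admissible. The terminal cost is bounded below, so both sides of \eqref{excess} are $+\infty$ unless $\E\int_0^T\langle R_2u,u\rangle dt<\infty$, which we now assume. Put $v\coloneqq u-\bar u$ and $\Delta\coloneqq X^u(T)-\bar X(T)$. Since $M$ is a $\cY^u$-martingale, \eqref{relations} also solves \eqref{state} for $\bar u$ in the filtration $\cY^u$. Subtracting the two instances of \eqref{xw} gives
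\begin{equation*}
\Delta=\int_0^T\bigg(Qbv-\dot Q\,\E\bigg[\int_t^Tbv\,ds\,\bigg|\,\cY^u_t\bigg]\bigg)dt.
\end{equation*}
The integrand is adapted and $p$ is a martingale. The tower property, Fubini's theorem, \eqref{pq} and \eqref{ubar} therefore yield, in turn,
\begin{equation}\label{orthogonal}
\begin{aligned}
\E\langle p(T),\Delta\rangle
&=\E\int_0^T\Big\langle p(t),\,(Qbv)(t)-\dot Q(t)\int_t^Tbv\,ds\Big\rangle dt\\
&=\E\int_0^T\Big\langle Q(t)p(t)-\int_0^t\dot Qp\,ds,\,(bv)(t)\Big\rangle dt\\
&=\E\int_0^T\langle q,bv\rangle\,dt=-\E\int_0^T\langle R_2\bar u,v\rangle\,dt.
\end{aligned}
\end{equation}
All these integrals converge absolutely. Indeed, $\dot Q$ is integrable, $\sup_t|p(t)|\in L^2$ by Doob's inequality, and $\int_0^T|bv|\,dt\in L^2$ because
\begin{equation*}
\bigg(\int_0^T|bv|\,dt\bigg)^2\leqslant\int_0^T|bR_2^{-1/2}|^2dt\int_0^T\langle R_2v,v\rangle\,dt.
\end{equation*}

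Now expand the two squares in $\cJ(u)$ around $\bar u$ and $\bar X(T)$. The terms linear in $(v,\Delta)$ are $\E\int_0^T\langle R_2\bar u,v\rangle dt+\E\langle p(T),\Delta\rangle$, and they cancel by \eqref{orthogonal}. What remains is \eqref{excess}. As $R_2>0$, the control $\bar u$ is optimal and no other control is.
\end{proof}

The same identity solves the filtered mean-variance problem, called $P_F(\theta_2)$ in \cite{LS26}. Write $\mathbf 1\coloneqq(1,\dots,1)^\top$ and $\operatorname{Var}[\xi]\coloneqq\E|\xi-\E\xi|^2$.

\begin{corollary}
Under Assumption \ref{ass}, with $\lambda_1$ fixed, exactly one $\lambda_2$ satisfies $\lambda_2=\mathbf 1-\theta_2\E\bar X(T)$. For this $\lambda_2$, the control \eqref{feedback} is the unique minimizer over $\mathcal{U}^L_{ad}$ of
\begin{equation*}
J(u)\coloneqq\frac12\E\int_0^T\langle R_2u,u\rangle\,dt+\langle\mathbf 1,\E X^u(T)\rangle+\frac{\theta_2}{2}\operatorname{Var}[X^u(T)].
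\end{equation*}
\end{corollary}

\begin{proof}
The condition reads $p_0=\mathbf 1$, and $p_0$ is an invertible affine function of $\lambda_2$. When it holds, $p(T)=\mathbf 1+\theta_2(\bar X(T)-\E\bar X(T))$. If $J(u)<\infty$, the linear terms in the expansion of $J(u)$ are then the same as in Step 2. Hence
\begin{equation*}
J(u)-J(\bar u)=\frac12\E\int_0^T\langle R_2v,v\rangle\,dt+\frac{\theta_2}{2}\operatorname{Var}[\Delta].\qedhere
\end{equation*}
\end{proof}

\begin{remark}\label{rem varying}
Suppose that the driving martingale $M^u$ varies with the control but its covariance $t\mapsto\E[M^u(t)M^u(t)^\top]$ does not. This is the case in \eqref{M} if $\check U^c$ varies and $\Xi_1$ is fixed. By \eqref{pq} and \eqref{ubar}, the value
\begin{equation*}
V\coloneqq\cJ(\bar u)=\frac12\E\int_0^T\langle bR_2^{-1}b^\top q,q\rangle\,dt+\frac{\E|p(T)|^2-|\lambda_2|^2}{2\theta_2}
\end{equation*}
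depends on $M$ only through this covariance. For a given admissible $u$, apply \eqref{excess} with $M=M^u$ and the single filtration $\cY^u$. It gives $\cJ(u)\geqslant V$, with equality exactly when $u$ obeys \eqref{feedback}--\eqref{closed} driven by its own martingale $M^u$.
\end{remark}

\section{Concluding remarks}\label{sec conclusion}

For given $M$ and $\lambda_1$, the leader's filtered problem is solved by the three formulas \eqref{param}. With constant $p,q$ they give the solution of the Riccati equation, and with the martingales \eqref{pq} they give the optimal trajectory. Global solvability comes down to the invertibility of $I+\theta_1G_1$ and $\theta_2^{-1}I+QG_2Q$. The argument relies on two features of the model of \cite{LS26}: the noise is additive, and the state is penalized only at the terminal time.

\begin{thebibliography}{99}

\bibitem{AB85} H. Abou-Kandil, P. Bertrand, Analytical solution for an open-loop Stackelberg game. \emph{IEEE Trans. Automat. Control}, 30(12), 1222-1224, 1985.

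\bibitem{BCS15} A. Bensoussan, S.K. Chen, and S.P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games. \emph{SIAM J. Control Optim.}, 53(4), 1956-1981, 2015.

\bibitem{FJL01} G. Freiling, G. Jank, and S.R. Lee, Existence and uniqueness of open-loop Stackelberg equilibria in linear-quadratic differential games. \emph{J. Optim. Theory Appl.}, 110(3), 515-544, 2001.

\bibitem{GL13} T.T. Georgiou, A. Lindquist, The separation principle in stochastic control, redux. \emph{IEEE Trans. Automat. Control}, 58(10), 2481-2494, 2013.

\bibitem{HBB65} Y.C. Ho, A.E. Bryson, and S. Baron, Differential games and optimal pursuit-evasion strategies. \emph{IEEE Trans. Automat. Control}, 10(4), 385-389, 1965.

\bibitem{HJX23} M.S. Hu, S.L. Ji, and X.L. Xue, Optimization under rational expectations: a framework of fully coupled forward-backward stochastic linear quadratic systems. \emph{Math. Oper. Res.}, 48(3), 1767-1790, 2023.

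\bibitem{LHSZ24} Y.C. Li, Y.Z. Hu, J.T. Shi, and Y.Y. Zheng, A linear-quadratic partially observed Stackelberg stochastic differential game with multiple followers and its application to multi-agent formation control. \emph{arXiv:2412.07159}, 2024.

\bibitem{LS26} J.T. Lin, J.T. Shi, A partially observed stochastic linear Stackelberg differential game with Poisson jumps under mean-variance criteria. \emph{arXiv:2601.17362}, 2026.

\bibitem{OS09} B. \O ksendal, A. Sulem, Maximum principles for optimal control of forward-backward stochastic differential equations with jumps. \emph{SIAM J. Control Optim.}, 48(5), 2945-2976, 2009.

\bibitem{Reid72} W.T. Reid, \emph{Riccati Differential Equations}, Academic Press, New York, 1972.

\bibitem{SW10} J.T. Shi, Z. Wu, Maximum principle for forward-backward stochastic control system with random jumps and applications to finance. \emph{J. Syst. Sci. Complex.}, 23(2), 219-231, 2010.

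\bibitem{SC73} M. Simaan, J.B. Cruz, Jr., On the Stackelberg strategy in nonzero-sum games. \emph{J. Optim. Theory Appl.}, 11(5), 533-555, 1973.

\bibitem{SX23} J.R. Sun, J. Xiong, Stochastic linear-quadratic optimal control with partial observation. \emph{SIAM J. Control Optim.}, 61(3), 1231-1247, 2023.

\bibitem{Wonham68} W.M. Wonham, On a matrix Riccati equation of stochastic control. \emph{SIAM J. Control}, 6(4), 681-697, 1968.

\bibitem{Yong02} J.M. Yong, A leader-follower stochastic linear quadratic differential game. \emph{SIAM J. Control Optim.}, 41(4), 1015-1041, 2002.

\bibitem{ZL00} X.Y. Zhou, D. Li, Continuous-time mean-variance portfolio selection: a stochastic LQ framework. \emph{Appl. Math. Optim.}, 42(1), 19-33, 2000.

\end{thebibliography}

\end{document}
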